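# A Short Analysis of Intermediate Gradient Methods by a Change of Origin

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Intermediate Gradient Method (IGM) of Devolder, Glineur and Nesterov trades speed against robustness to oracle errors. We give a short proof of its convergence theorem, with the original constants and for every norm, prox-function and admissible choice of coefficients.

Before analyzing an iteration, we move the current point of the graph of the objective to the origin. The convex combinations in the method become scalings, the induction hypothesis says only that a function is nonnegative, and the induction step reduces to one chain of three inequalities. The same chain covers the variant with prox-type subproblems.

We also shorten the choice of coefficients. A term-by-term maximization gives the optimal switching policy, and also the exact optimum among all policies.

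## 1 Introduction

The problem studied in this paper is

$$f^*=\min_{x\in Q}f(x). \tag{1.1}$$

Here $Q$ is a closed convex subset of a finite-dimensional space $E$ with an arbitrary norm $\|\cdot\|$, and $f$ is a convex function on $Q$ that attains its minimum at a point $x^*$.

### 1.1 Inexact oracle and prox-function

Let $L>0$ and $\delta\ge0$. The following model of inexact information comes from [4].

**Definition 1** A *$(\delta,L)$-oracle* for $f$ answers each query $y\in Q$ with a pair $(f_{\delta,L}(y),g_{\delta,L}(y))\in\mathbb R\times E^*$ such that

$$0\le f(x)-f_{\delta,L}(y)-\langle g_{\delta,L}(y),x-y\rangle\le\frac L2\|x-y\|^2+\delta\qquad\forall x\in Q. \tag{1.2}$$

We also fix a *prox-function* $d$. This is a differentiable function on $Q$, with $\min_Qd=0$, that is strongly convex with parameter 1:

$$V(x,z):=d(x)-d(z)-\langle\nabla d(z),x-z\rangle\ge\frac12\|x-z\|^2\qquad\forall x,z\in Q. \tag{1.3}$$

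### 1.2 Gradient methods with an inexact oracle

After $k$ iterations with such an oracle, the primal and dual gradient methods have error $O(Ld(x^*)/k+\delta)$, while Nesterov's fast gradient method [9] has error $O(Ld(x^*)/k^2+k\delta)$; see [4]. Devolder, Glineur and Nesterov [3] joined these two extremes by the IGM, which depends on two sequences $\{\alpha_i\}$ and $\{B_i\}$. Their main theorem [3, Theorem 2] is the estimate

$$f(y_k)-f^*\le\frac{Ld(x^*)+\delta\sum_{i=0}^kB_i}{\sum_{i=0}^k\alpha_i}. \tag{1.4}$$

They prove it for two versions of the method by two separate inductions, and derive their complexity results from it. The same computation was later adapted to stochastic oracles [6] and to a universal method [8].

### 1.3 What can be simplified?

Most of the work in these proofs goes into carrying the previous iterate $y_{k-1}$ and its value $f(y_{k-1})$ through two different convex combinations. However, the method does not depend on the position of the origin, or on a constant added to $f$. We may therefore take $y_{k-1}=0$ and $f(y_{k-1})=0$. That work is then replaced by the following instance of the definition of convexity: if $0\in Q$ and $h$ is convex on $Q$ with $h(0)\le0$, then

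$$h(tx)\le t\,h(x)\qquad\forall x\in Q,\ t\in[0,1]. \tag{1.5}$$

No result from the references is used in our proofs.

### 1.4 Paper structure

Section 2 contains the complete proof of (1.4) for both versions of the method. Section 3 compares it with earlier proofs. The remaining sections derive the consequences of (1.4): optimal coefficients in Section 4, the switching policy in Section 5, and intermediate rates in Section 6.

## 2 Convergence of the Intermediate Gradient Method

### 2.1 The general scheme

Put $A_k=\sum_{i=0}^k\alpha_i$ and $A_{-1}=0$. A *policy* is a pair of sequences with $B_k>0$ and

$$0\le\alpha_k\le B_k\le A_k,\qquad\alpha_k^2\le B_k\qquad\forall k\ge0. \tag{2.1}$$

Let $t_k=\alpha_k/B_k\in[0,1]$. The answer of the oracle at the query point $x_k$ defines

$$\ell_k(x)=f_{\delta,L}(x_k)+\langle g_{\delta,L}(x_k),x-x_k\rangle,\qquad q_k(x)=\ell_k(x)+\frac L2\|x-x_k\|^2+\delta,$$

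and (1.2) says that $\ell_k\le f\le q_k$ on $Q$. The answers are accumulated in

$$\Psi_{-1}=Ld,\qquad\Psi_k=\Psi_{k-1}+\alpha_k\ell_k+B_k\delta.$$

**Algorithm 1** (IGM) Set $y_{-1}=z_{-1}=\arg\min_Qd$. For $k=0,1,\dots$:

1. Query the oracle at $x_k=t_kz_{k-1}+(1-t_k)y_{k-1}$.
2. Take $w_k\in\arg\min_Qq_k$.
3. Set $z_k=\arg\min_Q\Psi_k$.
4. Set $y_k=\frac{B_k}{A_k}w_k+\left(1-\frac{B_k}{A_k}\right)y_{k-1}$.

This is Algorithm 1 of [3], where $t_k$ is written $\tau_{k-1}$. We have only added constants to the objectives of the two subproblems.

**Lemma 1** For every $k\ge-1$,

$$A_kf(y_k)\le\Psi_k(x)\qquad\forall x\in Q. \tag{2.2}$$

*Proof.* For $k=-1$ this reads $0\le Ld(x)$. Let $k\ge0$ and assume (2.2) at index $k-1$.

Translating $Q$, $f$, $d$ and the oracle translates all the iterates. Subtracting a constant $c$ from $f$ and $f_{\delta,L}$ changes no iterate, and lowers both sides of (2.2) at each index $j$ by $A_jc$. Hence we may assume that

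$$y_{k-1}=0,\qquad f(0)=0.$$

Write $\alpha,A,B,t$ for $\alpha_k,A_k,B_k,t_k$, and $z$ for $z_{k-1}$. Then

$$x_k=tz,\qquad y_k=\tfrac BAw_k,\qquad\ell_k(0)\le0,$$

and the induction hypothesis is $\Psi_{k-1}\ge0$ on $Q$. Fix $x\in Q$. Since $\Psi_{k-1}-Ld$ is affine and $z$ minimizes $\Psi_{k-1}$ over $Q$,

$$\Psi_{k-1}(x)=\underbrace{\Psi_{k-1}(z)}_{\ge0}+\underbrace{\langle\nabla\Psi_{k-1}(z),x-z\rangle}_{\ge0}+LV(x,z)\ \ge\ \frac L2\|x-z\|^2. \tag{2.3}$$

Therefore

$$
\begin{aligned}
Af(y_k)\ \le\ Bf(w_k)\ \le\ Bq_k(tx)&=B\ell_k(tx)+\frac{\alpha^2}{B}\cdot\frac L2\|x-z\|^2+B\delta\\
&\le\alpha\ell_k(x)+\Psi_{k-1}(x)+B\delta\ =\ \Psi_k(x).
\end{aligned}\tag{2.4}
$$

The first inequality is (1.5) for $f$. The second holds because $f\le q_k$, the point $w_k$ minimizes $q_k$ over $Q$, and $tx\in Q$. The third is (1.5) for $\ell_k$, together with $\alpha^2\le B$ and (2.3). □

**Theorem 1** For every $(\delta,L)$-oracle, every policy and every $k\ge0$, the IGM satisfies

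$$f(y_k)-f^*\le\frac{Ld(x^*)}{A_k}+\frac{\sum_{i=0}^kB_i}{A_k}\,\delta.$$

*Proof.* Take $x=x^*$ in (2.2). Since $\ell_i(x^*)\le f^*$ for all $i$, we have $\Psi_k(x^*)\le Ld(x^*)+A_kf^*+\delta\sum_{i=0}^kB_i$. □

**Remark 1** The trade-off between speed and robustness is visible in (2.4). Passing from $q_k(x)$ to $Bq_k(tx)$ multiplies the slope of the affine part by $\alpha$, the curvature by $\alpha^2/B$, and the error by $B$. Giving weight $\alpha$ to an answer without exceeding the curvature $L$ thus costs an error of at least $\alpha^2\delta$ in this bound.

**Remark 2** The condition $B_k>0$ is implicit in [3], where the method divides by $A_0=B_0$ and by $B_k$ for $k\ge1$. If one admits $\alpha_0=B_0=0$, with any $y_0\in Q$, then (2.2) is trivial at $k=0$ and the induction starts there.

### 2.2 Prox-type subproblems

The squared norm in Step 2 may be hard to minimize over $Q$. To avoid it, define

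$$m_k(x)=\alpha_k\ell_k(x)+LV(x,z_{k-1})+B_k\delta.$$

**Algorithm 2** Run Algorithm 1 with Step 2 replaced by the following: let $\hat x_k$ minimize either $m_k$ or $\Psi_k$ over $Q$, and set $w_k=t_k\hat x_k+(1-t_k)y_{k-1}$.

Choosing $\Psi_0$ at $k=0$ and $m_k$ afterwards gives Algorithm 2 of [3]; note that $\alpha_0=B_0=A_0$, so $y_0=\hat x_0$. Choosing $\Psi_k$ at every iteration gives $\hat x_k=z_k$, the rule with a single subproblem used in [8].

**Corollary 1** Lemma 1 and Theorem 1 hold for Algorithm 2.

*Proof.* Normalize as in Lemma 1, so that $w_k=t\hat x_k$. By (1.3) and (2.3), $LV(x,z)$ lies between $\frac L2\|x-z\|^2$ and $\Psi_{k-1}(x)$. So $m_k$ fits inside the last inequality of (2.4):

$$Bf(tx)\le Bq_k(tx)\le m_k(x)\le\Psi_k(x)\qquad\forall x\in Q. \tag{2.5}$$

Whichever of the last two functions $\hat x_k$ minimizes, it follows that $Af(y_k)\le Bf(t\hat x_k)\le\min_Q\Psi_k$. □

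## 3 Link with existing proofs

### 3.1 Proofs for the intermediate method

The invariant (2.2) is that of [3, Lemmas 1 and 2], which extends Nesterov's invariant in [9]. Our contribution is the way it is proved. The proofs in [3], [6, Lemma 3.1] and [8, Theorem 3.1] all contain the following steps, which remain when the stochastic, composite and adaptive features of the last two are removed.

| Step in the earlier proofs | In Section 2 |
|---|---|
| A separate estimate for iteration 0 | Not needed: (2.4) covers it |
| Splitting $A_{k-1}f(y_{k-1})$ with weights $A_k-B_k$ and $B_k-\alpha_k$, linearizing one part and carrying the other to the end | This term is zero |
| Expanding and regrouping inner products by the identity $(B_k-\alpha_k)(y_{k-1}-x_k)+\alpha_k(x-x_k)=\alpha_k(x-z_{k-1})$ | Not needed: $\ell_k$ is never expanded |
| Factoring out $B_k$ and changing variables to rebuild the upper model | The model is evaluated at $tx$ |

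In addition, [3] repeats the whole induction for the prox-type variant, and [8] repeats it for the rule $\hat x_k=z_k$. Here the three methods minimize the three models $q_k$, $m_k$ and $\Psi_k$ that appear in the single chain (2.5).

The basic facts we use are the same as in those proofs: the two oracle bounds, convexity, and optimality in the subproblems. What the change of origin removes is the computation that links them. We do not claim a smaller number of basic inequalities, which is one of the measures of simplicity studied in [2].

### 3.2 Proofs for fast gradient methods

For $\delta=0$ and $B_k=A_k$, several compact analyses are known, and we borrow from them. Tseng [10] treats the linearization as a function, and covers several updates at once by comparison with a test point. The homothety centered at the current iterate underlies the similar triangles method of Gasnikov and Nesterov [7]. Doikov and Nesterov [5] explain acceleration through a contracted objective, and the scaling of curvature in Remark 1 appears in their work. Proofs by potential functions are surveyed in [1].

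These analyses do not cover (1.4) for a general policy. Normalizing a convex function so that it vanishes at the origin is a familiar device in convex analysis, but we have not seen it applied at each step of this induction.

## 4 Optimal coefficients for a target accuracy

Let $\epsilon>\delta>0$ and $d(x^*)>0$. Put $\theta=\epsilon/\delta$ and $C=Ld(x^*)/\delta$. The bound of Theorem 1 is at most $\epsilon$ exactly when

$$S_k:=\sum_{i=0}^k(\theta\alpha_i-B_i)\ge C. \tag{4.1}$$

As in [3], the *complexity* of a policy is the first index $k$ for which (4.1) holds, and optimality refers to this quantity.

Call a sequence $1=c_0\le c_1\le\cdots$ a *ceiling* if $c_i^2\le\sum_{j=0}^ic_j$ for all $i$. We need two examples, both of which occur in [3].

- The sequence $c_i=\frac{i+2}2$ is a ceiling, because $(i+2)^2\le(i+1)(i+4)$.
- Let $\hat\alpha_i$ be the positive root of $a^2=a+\sum_{j<i}\hat\alpha_j$. This root increases with the sum, so $\{\hat\alpha_i\}$ is a ceiling. Every policy satisfies $\alpha_i^2\le\alpha_i+\sum_{j<i}\alpha_j$, and hence $\alpha_i\le\hat\alpha_i$ by induction.

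**Theorem 2** Let $\{c_i\}$ be a ceiling and $s=\max\{1,\theta/2\}$. Then

$$\alpha_i^*=\min\{c_i,s\},\qquad B_i^*=(\alpha_i^*)^2$$

is a policy, and it maximizes every $S_k$ among the policies with $\alpha_i\le c_i$ for all $i$. For $c_i=\hat\alpha_i$, it is therefore optimal among all policies.

*Proof.* Fix $i$ and let $\lambda=\alpha_i^*/c_i\le1$. For $j\le i$ we have $\lambda c_j\le\min\{c_j,s\}=\alpha_j^*$. Thus

$$\sum_{j=0}^i\alpha_j^*\ge\lambda c_i^2\ge\lambda^2c_i^2=B_i^*.$$

Together with $\alpha_i^*\ge1$, this gives (2.1).

The function $\varphi(a)=\theta a-\max\{a,a^2\}$ increases on $[0,s]$ and decreases on $[s,\infty)$. So any policy with $\alpha_i\le c_i$ satisfies

$$\theta\alpha_i-B_i\le\varphi(\alpha_i)\le\varphi(\alpha_i^*)=\theta\alpha_i^*-B_i^*.$$

It remains to sum over $i$. □

**Remark 3** A term-by-term comparison is used in [3, Theorem 3], in the case where the target is reached before $\hat\alpha_i$ exceeds $\theta/2$. Truncation at $s$ extends it to all cases. In the intermediate regime, [3] determines the optimal complexity only up to a constant factor.

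## 5 The switching policy

A *switching policy* in the sense of [3] has $B_i=\alpha_i^2$, with $\alpha_i=\frac{i+2}2$ for $i\le m$ and $\alpha_i=l$ for $i>m$, where $1\le l\le\frac{m+2}2$. All such policies lie under the ceiling $\frac{i+2}2$. Theorem 2 therefore replaces the optimization over $l$ and $m$ in [3, Section 5].

We now recover the three regimes listed in [3, Section 5.5]. As there, $\theta$ is taken to be an integer when it exceeds 2. Let $\theta_r$ be the unique root in $[1,\infty)$ of

$$R(\theta)=\tfrac23\theta^3+\tfrac12\theta^2-\tfrac{13}6\theta+1-4C.$$

It is well defined because $R(1)=-4C$ and $R$ increases to infinity on that interval.

**Theorem 3** An optimal switching policy and its complexity $k^*$ are as follows.

1. If $1<\theta\le2$, take $\alpha_i=1$. Then $k^*=\left\lceil\frac C{\theta-1}\right\rceil-1$.

2. If $\theta$ is an integer with $2\le\theta\le\theta_r$, take $m=\theta-2$ and $l=\theta/2$. With $D=\frac16(\theta-2)(\theta-1)(2\theta-3)$,
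$$k^*=\left\lceil\frac{4C+D}{\theta^2}\right\rceil-1\in\left[\frac{4C}{\theta^2}-1,\ \frac{6C}{\theta^2}\right].$$

3. If $\theta$ is an integer with $\theta\ge\max\{2,\theta_r\}$, take $\alpha_i=\frac{i+2}2$ throughout. Then $k^*\le\theta-2$ and
$$2\sqrt{\frac C{\theta-1}}-4\le k^*\le2\sqrt{\frac{2C}\theta}.$$

*Proof.* Apply Theorem 2 with $c_i=\frac{i+2}2$. For $\theta\le2$ it gives $\alpha_i=1$ and $S_k=(k+1)(\theta-1)$, which is case 1.

For an integer $\theta\ge2$ it gives the switching policy with $m=\theta-2$ and $l=\theta/2$. For this policy $S_k$ is strictly increasing. Since $4(\theta\alpha_i-\alpha_i^2)=\theta^2-(\theta-2\alpha_i)^2$ and $D=\sum_{j=0}^{\theta-2}j^2$,

$$4S_k=(k+1)\theta^2-D\qquad\text{for }k\ge\theta-2. \tag{5.1}$$

In particular, $R(\theta)=4(S_{\theta-2}-C)$.

In case 2 we have $S_{\theta-2}\le C$, so (5.1) gives the formula for $k^*$. Moreover $(\theta-1)\theta^2\ge3D$, whence $4C\ge4S_{\theta-2}\ge2D\ge0$. This gives the interval.

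In case 3 we have $S_{\theta-2}\ge C$, so the target is reached without switching. For $k\le\theta-2$, the bounds $1\le\alpha_i\le\theta/2$ give

$$\tfrac\theta2A_k\le S_k\le(\theta-1)A_k,\qquad A_k=\tfrac14(k+1)(k+4).$$

With $S_{-1}=0$, it follows that $\frac\theta8(k^*)^2\le S_{k^*-1}<C\le S_{k^*}\le\frac{\theta-1}4(k^*+4)^2$. □

## 6 Intermediate convergence rates

The last consequence concerns the power policy of [3, Section 7].

**Corollary 2** Let $p\in[1,2]$, $\alpha_i=\left(\frac{i+p}p\right)^{p-1}$ and $B_i=\alpha_i^2$. This is a policy, and Algorithms 1 and 2 satisfy

$$f(y_k)-f^*\le Ld(x^*)\left(\frac p{k+p}\right)^p+\left(\frac{k+p}p\right)^{p-1}\delta.$$

*Proof.* The sequence $\{\alpha_i\}$ is nondecreasing and $\alpha_0=1$. Since $p\ge2p-2$,

$$A_k\ge1+\int_0^k\left(\frac{u+p}p\right)^{p-1}du=\left(\frac{k+p}p\right)^p\ge B_k\ge\alpha_k.$$

Hence (2.1) holds. As in [8], monotonicity also gives $\sum_{i=0}^kB_i\le\alpha_kA_k$. Substitute both estimates in Theorem 1. □
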